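# Adversarial Reinforcement Learning with Heavy Tails of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of adversarial Multi-armed Bandits (MABs) whose losses are heavy-tailed and of unknown scale, with no condition on the sign of the tails. If the $\alpha$-th moments are at most $\sigma^\alpha$ for an unknown $\sigma$, the best bound proportional to $\sigma$ is $\Theta(\sigma n^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}})$, for every $\alpha>1$ and with universal constants. This rate was previously attained only for i.i.d. losses, for $\alpha\le2$, and up to logarithms. Our algorithm has one parameter, and varying it realizes every achievable trade-off between moment orders and between symmetric norms of the loss sequence. In particular, the regret can be bounded by a constant times the sum of the $\lceil\sqrt{nT}\rceil$ largest per-round losses. We also prove a high-probability bound, and extend the rate for $\alpha\le2$ to adversarial Markov Decision Processes (MDPs) with unknown transitions.

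**Keywords:** bandit, MDP, heavy tails, scale-free learning.

## 1 Introduction

In adversarial bandits and MDPs, a learner competes with the best fixed policy while seeing only the losses it incurs. Most of the theory takes these losses to be bounded. For quantities such as financial returns or network delays, it is more realistic to bound a moment, $\mathbb E|\ell|^\alpha\le\sigma^\alpha$. However, $\sigma$ is governed by rare events, so the learner is unlikely to know it.

Genalti and Metelli (2025) asked which rates are achievable without this knowledge, and by which algorithms. They later answered both questions for i.i.d. losses, up to logarithms, by exploring and then committing to one arm (Genalti and Metelli, 2026). An adversary defeats any such strategy. To our knowledge, both questions have remained open for adversarial losses and for MDPs. The existing adversarial algorithms either know $\sigma$ or assume *truncated non-negativity*, which stops the best arm from hiding its advantage in rare large gains (see Zhao et al., 2025).

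We answer both questions for adversarial MABs, starting from the Scale Clipping Bound (`SCB`) of Chen and Zhang (2024). `SCB` handles an unknown *range*. It clips each loss at a threshold learned from past observations, and uses forced exploration to ensure that losses above the threshold cannot stay unnoticed for long. Its threshold is twice the largest loss seen, so one outlier of size $L$ puts $L\sqrt{nT}$ into its bound. Our Tail Clipping Bound (`TCB`) instead ties the thresholds to an estimate of the *total mass clipped so far*. Our contributions are as follows, and Table 1 compares them with earlier work.

1. `TCB` has **minimax optimal** expected regret against adaptive adversaries for every moment order, with no logarithmic factor. For $2<\alpha<\infty$, the rate appears to be new even for i.i.d. losses.
2. We find the optimal regret bound in terms of **every symmetric norm** of the loss sequence. Moreover, the worst-case guarantees of any algorithm, for all norms and moment orders at once, are matched up to a constant by one tuning of `TCB`.
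3. `TCB-HP` attains the same rates with **high probability**, up to a logarithm.
4. `TCB-RL` handles **adversarial MDPs** with unknown transitions and $\alpha\le2$. Its leading term is optimal in $S$, $A$ and $T$ up to logarithms.

| Setting | Algorithm | Regret$/\sigma$ | Conditions |
|---|---|---|---|
| Stochastic MABs | Genalti and Metelli (2026) | $\tilde O(n^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}})$ | $\alpha\le2$ |
| Adversarial MABs | Huang et al. (2022) | $O(n^{1-1/\alpha}T^{1/\alpha})$ | $\alpha\le2$, truncated non-negativity |
| | Chen and Zhang (2024) | $\Theta(\sqrt{nT})$ | $\alpha=\infty$ |
| | **`TCB`** (Corollary 2, Theorem 3) | $\Theta(n^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}})$ | all $\alpha>1$ |
| | **`TCB-HP`** (Theorem 8) | $\tilde O(n^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}})$, high prob. | all $\alpha>1$ |
| Adversarial MDPs | Chen and Zhang (2024) | $\tilde O(HS^{3/2}\sqrt{AT})$ | $\alpha=\infty$ |
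| | **`TCB-RL`** (Theorem 9) | $\tilde O(H^2(SA)^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}})$ | $\alpha\le2$, large $T$ |

*Table 1: Guarantees for unknown $\sigma$. Our rows tune the exploration to $\alpha$. The theorems also cover unknown $\alpha$.*

## 2 Related Works

**Heavy-tailed bandits:** For known $\sigma$ and $\alpha\le2$, the optimal regret is of order $\sigma n^{1-1/\alpha}T^{1/\alpha}$ up to logarithms, for both stochastic and adversarial losses (Bubeck et al., 2013; Cheng et al., 2024). Huang et al. (2022) and Chen et al. (2025) reach this rate without the parameters, assuming that the best arm satisfies $\mathbb E[\ell\mathbf 1\{|\ell|>c\}]\ge0$ for all $c$. Genalti et al. (2024) show that some assumption is needed, and Do and Nguyen (2026) study which assumptions suffice in the stochastic case. The closest work to ours is Genalti and Metelli (2026). They also prove gap-dependent bounds, which we do not pursue.

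**Scale-free learning:** The bounds of Hadiji and Stoltz (2023) and Chen and Zhang (2024) scale with the largest loss. Putta and Agrawal (2022) and Chen and Zhang (2023) give data-dependent bounds. These still contain $L\sqrt{nT}$ when a single loss of $-L$ occurs among losses of unit size, whereas ours is $O(L+\sqrt{nT})$. With full information, van Erven et al. (2021) remove outliers using order statistics.

**Adversarial MDPs:** For bounded losses and unknown transitions, Li and Tsuchiya (2026) obtain the minimax rate up to logarithms. Chen et al. (2026) allow heavy tails, but their result for unknown transitions again needs a truncated non-negativity condition.

**Borrowed techniques:** Clipping at a past scale goes back at least to Cutkosky (2019). `TCB` uses the Tsallis regularizer (Audibert and Bubeck, 2009), an added log-barrier (Bubeck et al., 2018), proximal regularization (McMahan, 2017), and a self-tuned learning rate (de Rooij et al., 2014; Orabona and Pál, 2018).

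Our lower bound hides a rare gain in a neglected arm, as in Hadiji and Stoltz (2023) and Genalti and Metelli (2026). The workshop version of Chen and Zhang (2023) also proves a trade-off between adaptivity and minimax optimality. Our main new ingredient is the threshold update and its analysis.

## 3 Adversarial Multi-armed Bandit

There are $n\ge2$ arms and $T\ge n$ rounds. In round $t$, the adversary uses the history to choose the law of an integrable vector $\ell_t\in\mathbb R^n$. The learner draws an arm $i_t$, independently of $\ell_t$ given the history, and observes $\ell_{t,i_t}$. Let $\mathbb E_t$ denote expectation given the history, and let $\mu_t=\mathbb E_t\ell_t$. The expected (pseudo-)regret is

$$\mathcal R(T)=\max_{i\in[n]}\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}).$$

For $\alpha\in(1,\infty]$, an *$(\alpha,\sigma)$-adversary* satisfies $\mathbb E_t|\ell_{t,i}|^\alpha\le\sigma^\alpha$ for all $t,i$. For $\alpha=\infty$ this means $|\ell_{t,i}|\le\sigma$. Throughout, $\theta=1-1/\alpha$.

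For a fixed loss sequence, put $x=(\|\ell_t\|_\infty)_{t\le T}$ and let $\mathrm{top}_k(x)$ be the sum of its $k$ largest entries. A norm on $\mathbb R^T$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We write $\varphi(j)$ for the norm of a vector with $j$ ones and $T-j$ zeros.

### 3.1 Minimax Optimal Expected Regret

Algorithm 1 runs Follow-the-Regularized-Leader (FTRL) on $\Omega=\{\mathbf q\in\Delta_n:q_i\ge1/k\text{ for all }i\}$, so every arm is sampled at rate at least $1/k$. It uses

$$\Psi(\mathbf q)=2\sqrt n-2\sum_i\sqrt{q_i}\in[0,2\sqrt n],\qquad d(a,b)=\frac ab-1-\ln\frac ab\ge0.$$

Only negative losses are clipped, and each arm has its own threshold. The threshold is also the weight of a log-barrier on that arm. This keeps the update stable without lowering the learning rate of every arm after an outlier.

> **Algorithm 1: `TCB`, Tail Clipping Bound**
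>
> **Input:** $k\ge n$. Set $B_1=0$ and $C_{1,i}=0$ for all $i$. For $t=1,\dots,T$:
>
> 1. Let $R_t(\mathbf q)=\frac{B_t}{\sqrt n}\Psi(\mathbf q)+2\sum_{s<t}\sum_i(C_{s+1,i}-C_{s,i})\,d(q_i,q_{s,i})$.
> 2. Let $\mathbf q_t$ minimize $F_t(\mathbf q)=\sum_{s<t}\langle\hat\ell_s,\mathbf q\rangle+R_t(\mathbf q)$ over $\Omega$. Play $i_t\sim\mathbf q_t$.
> 3. Clip the loss to $y_t=\max(\ell_{t,i_t},-C_{t,i_t})$. The excess is $\xi_t=y_t-\ell_{t,i_t}\ge0$.
> 4. Set $\hat\ell_{t,i}=y_t\mathbf 1\{i=i_t\}/q_{t,i}$ and $\hat\xi_{t,i}=\xi_t\mathbf 1\{i=i_t\}/q_{t,i}$.
> 5. For every $i$, set $C_{t+1,i}=C_{t,i}+(\xi_t+\hat\xi_{t,i})/k$.
> 6. Set $B_{t+1}=B_t+y_t^2\big/\big(|y_t|+B_t\sqrt{q_{t,i_t}/n}\big)$, with $0/0=0$.

Until a non-zero loss is observed, $F_t\equiv0$ and we take $\mathbf q_t$ uniform. Afterwards $F_t$ is strictly convex. For $c\ge0$, define

$$U(c)=\mathbb E\sum_t\max_i\mathbb E_t(|\ell_{t,i}|-c)_+,\qquad V(c)=\mathbb E\sum_t\max_i\mathbb E_t\big[\min(|\ell_{t,i}|,c)^2\big].$$

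**Theorem 1.** *Against every adversary, and for every $c\ge0$, Algorithm 1 satisfies*

$$\mathcal R(T)\le23kc+13U(c)+\frac{5n}{k}U(0).$$

**Corollary 2.** *Let $k\in[n,T]$ be an integer.*

*(a) For all $\alpha$ and $\sigma$, against every $(\alpha,\sigma)$-adversary,*

$$\mathcal R(T)\le36\,\sigma\,\Phi_\alpha(k),\qquad \Phi_\alpha(k):=\frac{nT}{k}+k^\theta T^{1-\theta}.$$

*(b) For every fixed loss sequence and every symmetric norm,*

$$\mathcal R(T)\le23\,\mathrm{top}_k(x)+\frac{5n}{k}\|x\|_1\le28\,\Gamma_\varphi(k)\,\|x\|,\qquad\Gamma_\varphi(k):=\max\Big\{\frac{k}{\varphi(k)},\frac{nT}{k\,\varphi(T)}\Big\}.$$

The next theorem shows that no other trade-offs are possible. It is proved in Appendix A.3.

**Theorem 3.** *For every algorithm there is one integer $k\in[n,T]$ with both of the following properties.*

*(a) For every $\alpha\in(1,\infty]$, the supremum of $\mathcal R(T)/\sigma$ over $\sigma>0$ and i.i.d. $(\alpha,\sigma)$-adversaries is at least $\Phi_\alpha(k)/18$.*

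*(b) For every symmetric norm, the supremum of $\mathcal R(T)/\|x\|$ over non-zero fixed loss sequences is at least $\Gamma_\varphi(k)/16$.*

Minimizing over $k$ gives the minimax rates, with universal constants:

$$\inf_{\rm alg}\sup\frac{\mathcal R(T)}{\sigma}=\Theta\Big(n^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}}\Big),\qquad \inf_{\rm alg}\sup\frac{\mathcal R(T)}{\|x\|}=\Theta\Big(\min_{n\le k\le T}\Gamma_\varphi(k)\Big).$$

The first is attained at $k=\lceil n^{1/(1+\theta)}T^{\theta/(1+\theta)}\rceil$. When $\alpha$ is unknown, the optimal regret profiles are among the curves $\alpha\mapsto\Phi_\alpha(k)$. Since Theorem 3(a) uses i.i.d. losses, an adaptive adversary costs only a constant factor.

**Remark 4.** Taking $k=\lceil\sqrt{nT}\rceil$ gives $\frac nk\|x\|_1\le\frac kT\|x\|_1\le\mathrm{top}_k(x)$, and hence

$$\mathcal R(T)\le28\,\mathrm{top}_{\lceil\sqrt{nT}\rceil}(x).$$

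This replaces the largest loss in the bound of `SCB` by the average of the $\lceil\sqrt{nT}\rceil$ largest. For the Euclidean norm, the optimal bound is $\Theta(n^{1/3}T^{1/6}\|x\|_2)$. Thus the bound $\tilde O(\sqrt n\|x\|_2)$ for non-negative losses (Chen and Zhang, 2023) does not extend to signed ones. Like `SCB`, `TCB` plays the same distributions if all losses are multiplied by a positive constant.

**Proof of Theorem 1.** Fix $\mathbf u\in\Omega$ and an arm $j$. Since $\mathbb E_t[\hat\ell_t-\hat\xi_t]=\mu_t$, the regret against $j$ is the expectation of

$$\underbrace{\sum_t\langle\hat\ell_t,\mathbf q_t-\mathbf u\rangle}_{①}+\underbrace{\sum_t\langle\hat\xi_t,\mathbf u-\mathbf q_t\rangle}_{②}+\underbrace{\sum_t\langle\mu_t,\mathbf u-\mathbf e_j\rangle}_{③}.$$

These terms are the FTRL regret, the clipping error and the exploration cost. Put

$$Z=\sum_t\xi_t,\qquad W=k\sum_iu_iC_{T+1,i}=Z+\sum_t\langle\hat\xi_t,\mathbf u\rangle\ \ge Z.$$

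**Bounding ①:** The following two lemmas are proved in Appendices A.1 and A.2.

**Lemma 5.** *On every sample path, $①\le3B_{T+1}+2W+4Z$.*

**Lemma 6.** *$\mathbb EB_{T+1}\le U(c)+\sqrt{3nV(c)}$.*

**Bounding ②:** Because $\langle\hat\xi_t,\mathbf q_t\rangle=\xi_t$, we have $②=W-2Z$ exactly. It remains to show that the thresholds stay small, which is the key step.

**Lemma 7.** *For every arm $i$, $\mathbb E[kC_{T+1,i}]\le4kc+2U(c)$.*

*Proof.* Write $kC_{t,i}=Z_t+Z_{t,i}$, where $Z_t=\sum_{s<t}\xi_s$ and $Z_{t,i}=\sum_{s<t}\hat\xi_{s,i}$. Let $v_t=(|\ell_{t,i_t}|-c)_+$. We always have $\xi_t\le c+v_t$, and we have $\xi_t\le v_t$ if $C_{t,i_t}\ge c$.

Consider the last round in which $Z_t\le kc$. It adds at most $c+v_t$ to $Z_t$. In all later rounds, every threshold exceeds $c$. Therefore

$$Z_{T+1}\le kc+c+\sum_tv_t.$$

The same argument applies to $Z_{t,i}$, because $Z_{t,i}>kc$ implies $C_{t,i}>c$. Using $1/q_{t,i}\le k$, it gives

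$$Z_{T+1,i}\le2kc+\sum_tv_t\mathbf 1\{i_t=i\}/q_{t,i}.$$

Each of the two sums has expectation at most $U(c)$. ∎

Since $①+②\le3B_{T+1}+5W$, we have shown that for every fixed $\mathbf u\in\Omega$,

$$\mathbb E\sum_t\langle\mu_t,\mathbf q_t-\mathbf u\rangle\le20kc+13U(c)+6\sqrt{nV(c)}.\tag{1}$$

**Bounding ③:** Choose $\mathbf u=(1-n/k)\mathbf e_j+\mathbf 1_n/k$. Then $\|\mathbf u-\mathbf e_j\|_1\le2n/k$, so $\mathbb E\,③\le2nU(0)/k$. Finally, $V(c)\le cU(0)$ gives $6\sqrt{nV(c)}\le3kc+3nU(0)/k$. Adding these bounds to (1) proves the theorem. ∎

**Proof of Corollary 2.** (a) Take $c=\sigma(T/k)^{1/\alpha}$, so that $kc=\sigma k^\theta T^{1-\theta}$. For finite $\alpha$, the inequality $(z-c)_+\le z^\alpha c^{1-\alpha}$ gives $U(c)\le kc$. For $\alpha=\infty$ we have $U(c)=0$. In both cases $U(0)\le\sigma T$.

(b) Let $c$ be the $k$-th largest entry of $x$. Then $kc+U(c)=\mathrm{top}_k(x)$ and $U(0)=\|x\|_1$. A symmetric norm does not increase if we zero all but the $j$ largest entries and then average over permutations of those entries. Hence

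$$\mathrm{top}_j(x)\le\frac{j}{\varphi(j)}\|x\|.\tag{2}$$

Apply (2) with $j=k$ and $j=T$. ∎

### 3.2 High probability regret

The thresholds of `TCB` are small in expectation, but they inherit the heavy tails of the losses. Algorithm 2 therefore uses an order statistic of a random subsample, in the spirit of van Erven et al. (2021). Its weight update is a logarithmic smoothing of the loss estimator, related to implicit exploration (Neu, 2015).

> **Algorithm 2: `TCB-HP`**
>
> **Input:** $k\ge2n$ and $\delta\in(0,1)$. Set $\Lambda=\lceil\ln(4nT/\delta)\rceil$, $D_1=0$, and all weights $w_i=1$. For $t=1,\dots,T$:
>
> 1. Let $\mathbf p_t\propto\mathbf w$. Draw a label $J_t$ equal to each of $0,1,\dots,n$ with probability $1/k$. With the remaining probability, the round has no label.
> 2. Play $i_t=J_t$ if $J_t\in[n]$, and $i_t\sim\mathbf p_t$ otherwise. Thus $q_{t,i}=(1-n/k)p_{t,i}+1/k$.
> 3. Let $\ell^c_t$ be $\ell_t$ clipped to $[-D_t,D_t]$, and set $\hat\ell_{t,i}=\ell^c_{t,i}\mathbf 1\{i=i_t\}/q_{t,i}$.
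> 4. Divide each $w_i$ by $1+\eta_t\hat\ell_{t,i}$, where $\eta_t=1/(2kD_t)$, or $\eta_t=0$ if $D_t=0$.
> 5. For each label, take the $(3\Lambda+1)$-th largest $|\ell_{s,i_s}|$ among rounds $s\le t$ with that label, or $0$ if there are too few. Let $M_t$ be the maximum of these values.
> 6. If $M_t>D_t$, set $D_{t+1}=2M_t$ and reset the weights to $1$. Otherwise set $D_{t+1}=D_t$.

**Theorem 8.** *Against any $(\alpha,\sigma)$-adversary, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\max_i\sum_t(\mu_{t,i_t}-\mu_{t,i})\le O\Big(\sigma\Big[\frac{nT}{k}+(k\Lambda)^\theta T^{1-\theta}\Big]\Big).$$

The proof is in Appendix A.5. For $T\ge n\Lambda$, the best choice of $k$ gives $O(\sigma(n\Lambda)^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}})$. The bound is stated for conditional means because even a single realized loss can have a polynomial tail.

## 4 Adversarial Markov Decision Process

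We consider an episodic MDP with $A\ge2$ actions and $S$ states, split into layers $S_1,\dots,S_H$ with $|S_1|=1$. Transitions go from each layer to the next and are fixed but unknown.

Before episode $t$, the adversary uses the past episodes to choose the law of a loss function $\ell_t$ with $\mathbb E_t|\ell_t(s,a)|^\alpha\le\sigma^\alpha$ for all $(s,a)$. Given the past, $\ell_t$ is independent of the fresh randomness of the learner and of the transitions. The learner sees only the losses on its trajectory.

Let $P^\pi(s)$ be the probability that policy $\pi$ visits $s$, and let $\bar\ell_t(\pi)=\sum_{s,a}P^\pi(s)\pi(a|s)\,\mathbb E_t\ell_t(s,a)$. The regret is

$$\mathcal R(T)=\max_\pi\mathbb E\sum_{t=1}^T\Big[\sum_{h=1}^H\ell_t(s_{t,h},a_{t,h})-\bar\ell_t(\pi)\Big].$$

We run one copy of `TCB` at each state, following Even-Dar et al. (2009), and reach the copies through exploration policies, following Kakade and Langford (2002). The difficulty is that some states are hard to reach. Chen and Zhang (2024) observed that such states also matter little to the comparator, so it suffices to visit them at rates relative to their reachability.

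They obtain these rates by running `MVP` (Zhang et al., 2023) on one state at a time. For the optimal dependence on $S$, Algorithm 3 covers a whole layer jointly, aiming at a coverage condition of the kind used by Li et al. (2024). Below, a mixture of policies draws one component at the start of an episode. We set $\lambda=\lceil\log_2(1+T)\rceil$ and $N=\lceil\sqrt{\kappa T}\rceil$, where the integer $\kappa=\tilde O(SAH^2)$ is fixed in (3).

> **Algorithm 3: `RF-COV`, reward-free covering of layer $h$**
>
> Set $w(s)=\kappa$ for $s\in S_h$. Repeat the following, stopping as soon as step 2 has used $N$ episodes in total:
>
> 1. Set $\bar w=w$. Run `MVP` for $N$ episodes with reward $\kappa/\bar w(s)$ on $S_h$ and zero elsewhere. Let $\pi$ be the uniform mixture of its policies.
> 2. Play $\pi$ repeatedly, adding $1$ to $w(s)$ for the visited $s\in S_h$, until some $w(s)$ reaches $2\bar w(s)$.
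>
> **Return** the uniform mixture $\pi^h$ of the $N$ policies played in step 2.

> **Algorithm 4: `TCB-RL`**
>
> **Input:** $k\in[SA,T]$. Set $\gamma=SA/k$. Run `RF-COV` on every layer. At each state $s$, start a copy of `TCB` with $A$ arms and parameter $2A$, and write $\mathbf q^s_t$ for its current distribution. In each remaining episode:
>
> 1. Define $\pi_t(a|s)=2q^s_{t,a}-1/A$.
> 2. With probability $1-\gamma$, play $\pi_t$.
> 3. Otherwise, *probe*. Draw $h$ with probability $|S_h|/S$ and follow $\pi^h$ to a state $s\in S_h$. Take $a\sim\mathbf q^s_t$ and then follow $\pi_t$. Give the copy at $s$ the total loss from layer $h$ onward.

**Theorem 9.** *For all $\alpha\in(1,2]$ and $\sigma>0$, neither of which it knows, Algorithm 4 satisfies*

$$\mathcal R(T)\le\tilde O\Big(\sigma H^2\Big[\frac{SAT}{k}+k^\theta T^{1-\theta}+S^{3/2}\sqrt{AT}\Big]\Big).$$

*For $k=(SA)^{1/(1+\theta)}T^{\theta/(1+\theta)}$, the first two terms both equal $(SA)^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}}$.*

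**Remark 10.** The first two terms are optimal in $S$, $A$ and $T$. Suppose $S\ge2H$ and $H\ge1+\log_AS$, and let $m=\lfloor S/4\rfloor$. A deterministic tree with $\lceil m/A^{H-h}\rceil$ states in layer $h$ has at most $2m+H\le S$ states. If only the last layer has non-zero losses, this MDP is a bandit with $mA\ge SA/8$ arms, and Theorem 3 applies.

**Proof of Theorem 9.** We use one external result.

**Lemma 11** (Zhang et al., 2023, Theorem 4 in the 2025 revision). *Fix rewards in $[0,1]$. Let $v^*$ be the optimal value, and let $\mathrm{Var}$ be the largest variance of the total reward under any policy. With probability at least $1-\delta$, the value $v$ of the uniform mixture of the policies from $N$ episodes of `MVP` satisfies*

$$v^*-v\le\tilde O\Big(\sqrt{SAH\,\mathrm{Var}/N}+SAH^2/N\Big).$$

In Algorithm 3 the total reward lies in $[0,1]$, so $\mathrm{Var}\le v^*$. Take $\delta=1/(4S\lambda T)$. By the AM–GM inequality, there is an integer $\kappa=\tilde O(SAH^2)$ with $\kappa\ge\ln(1/\delta)$ such that, for any $N\le T$, each call satisfies

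$$v\ge v^*/2-\kappa/N\tag{3}$$

with probability at least $1-\delta$. If $\kappa>T$, the theorem follows from $\mathcal R(T)\le2H\sigma T$. So assume $\kappa\le T$, which gives $N\le T$.

Put $\varepsilon=\kappa/N$ and $\nu(s)=P^{\pi^h}(s)$ for $s\in S_h$. The next two lemmas are proved in Appendix B.

**Lemma 12.** *The calls to `RF-COV` use at most $3S\lambda N$ episodes. With probability at least $1-1/T$, for all $h$ and $\pi$,*

$$\sum_{s\in S_h}\frac{P^\pi(s)}{\nu(s)+\varepsilon}\le28\lambda|S_h|.$$

Condition on a first phase in which this holds, and fix a comparator $\pi^*$. Each later episode probes $s\in S_h$ with probability $\rho_s=\gamma|S_h|\nu(s)/S$. Let $Q_t$ be the action-value function of $\pi_t$ for the losses $\mathbb E_t\ell_t$. Summing over the later episodes, define

$$\mathcal R_s=\mathbb E\sum_t\langle Q_t(s,\cdot),\pi_t(\cdot|s)-\pi^*(\cdot|s)\rangle\le2H\sigma T.$$

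**Lemma 13.** *If $\rho_s>0$, then $\mathcal R_s\le118H\sigma T\,(A/(\rho_sT))^\theta$.*

By the performance difference identity, $\mathbb E\sum_t(\bar\ell_t(\pi_t)-\bar\ell_t(\pi^*))=\sum_sP^{\pi^*}(s)\mathcal R_s$. Each probe and each first-phase episode costs at most $2H\sigma$ in expectation. The failure event of Lemma 12 adds at most $2H\sigma$. The regret is therefore at most $2H\sigma(3S\lambda N+\gamma T+1)$ plus an upper bound on

$$\underbrace{\sum_{s:\,\nu(s)>\varepsilon}P^{\pi^*}(s)\mathcal R_s}_{①}+\underbrace{\sum_{s:\,\nu(s)\le\varepsilon}P^{\pi^*}(s)\mathcal R_s}_{②}.$$

**Bounding ①:** In layer $h$, Lemma 12 gives $\sum_{s:\nu(s)>\varepsilon}P^{\pi^*}(s)/\nu(s)\le56\lambda|S_h|$. The weights $P^{\pi^*}(s)$ in a layer sum to at most one. Lemma 13 and Jensen's inequality, applied in each layer, yield

$$①\le118H^2\sigma T\Big(\frac{56\lambda SA}{\gamma T}\Big)^\theta=\tilde O(\sigma H^2k^\theta T^{1-\theta}).$$

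**Bounding ②:** By Lemma 12, these states have total weight at most $56\lambda S\varepsilon$ under $\pi^*$. Since $\varepsilon T\le\sqrt{\kappa T}$, we get $②\le112H\sigma\lambda S\sqrt{\kappa T}$.

Substituting $\gamma T=SAT/k$ and $S\sqrt{\kappa T}=\tilde O(HS^{3/2}\sqrt{AT})$ finishes the proof. ∎

## 5 Conclusion

Tying the clipping threshold to the estimated clipped mass determines, up to constants, the regret of adversarial MABs with heavy tails of unknown scale. The same algorithm is optimal for every symmetric norm. For MDPs our answer is partial: it leaves a gap of $H^2$ and logarithms, carries a lower-order term, and holds in expectation. The optimal MDP rate for $2<\alpha<\infty$ remains open.

## Appendix A: Omitted details for Section 3

### A.1 Proof of Lemma 5

The Bregman divergence of $R_t$ is

$$\mathcal D_t(\mathbf q',\mathbf q)=\sum_i\Big[\frac{B_t}{\sqrt n}\frac{(\sqrt{q'_i}-\sqrt{q_i})^2}{\sqrt{q_i}}+2C_{t,i}\,d(q'_i,q_i)\Big].$$

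Let $z=\sqrt{q_{t+1,i_t}/q_{t,i_t}}$ and $b_t=B_t\sqrt{q_{t,i_t}/n}$. Keep only coordinate $i_t$ of the divergence, and use $z^2-1-2\ln z\ge(z-1)^2$. This gives

$$\begin{aligned}\langle\hat\ell_t,\mathbf q_t-\mathbf q_{t+1}\rangle-\mathcal D_t(\mathbf q_{t+1},\mathbf q_t)&\le y_t(1-z^2)-(b_t+2C_{t,i_t})(z-1)^2\\&=-2y_t(z-1)-(y_t+2C_{t,i_t}+b_t)(z-1)^2\\&\le\frac{y_t^2}{|y_t|+b_t}=B_{t+1}-B_t.\end{aligned}$$

The last inequality uses $y_t+2C_{t,i_t}\ge|y_t|$, which holds by clipping.

We have $R_{t+1}\ge R_t$. Also, the optimality of $\mathbf q_t$ gives $F_t(\mathbf q_{t+1})\ge F_t(\mathbf q_t)+\mathcal D_t(\mathbf q_{t+1},\mathbf q_t)$. Hence

$$F_{t+1}(\mathbf q_{t+1})\ge F_t(\mathbf q_t)+\langle\hat\ell_t,\mathbf q_t\rangle-(B_{t+1}-B_t).$$

Summing over $t$, with $F_1\equiv0$ and $F_{T+1}(\mathbf q_{T+1})\le F_{T+1}(\mathbf u)$, we get $①\le R_{T+1}(\mathbf u)+B_{T+1}$.

Both $u_i$ and $q_{t,i}$ are at least $1/k$, so $d(u_i,q_{t,i})\le u_i/q_{t,i}+q_{t,i}/u_i\le k(u_i+q_{t,i})$. The threshold update gives $k\sum_iq_{t,i}(C_{t+1,i}-C_{t,i})=2\xi_t$. Therefore $R_{T+1}(\mathbf u)\le2B_{T+1}+2W+4Z$. ∎

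### A.2 Proof of Lemma 6

Let $z_t=\min(|y_t|,c)$ and $g_t=z_t^2/(z_t+b_t)$, with $b_t$ as above. The map $z\mapsto z^2/(z+b_t)$ is non-decreasing and $1$-Lipschitz on $[0,\infty)$. Since $|y_t|\le|\ell_{t,i_t}|$,

$$g_t\le B_{t+1}-B_t\le g_t+(|\ell_{t,i_t}|-c)_+.$$

The upper bound gives $\mathbb EB_{T+1}\le U(c)+\mathbb E\sum_tg_t$. The lower bound gives $\sum_{s<t}g_s\le B_t$, so

$$\Big(\sum_tg_t\Big)^2\le\sum_t(2B_tg_t+g_t^2)\le3\sum_tz_t^2\sqrt{n/q_{t,i_t}}.$$

Because $\sum_i\sqrt{nq_{t,i}}\le n$, the right side has expectation at most $3nV(c)$. Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

In the *base instance*, arm $1$ always has loss $0$ and all other arms have loss $1$. Here $\sigma=1$ and $\|x\|=\varphi(T)$. Let $R_0$ be the regret of the algorithm on this instance.

If $R_0>T/8$, take $k=n$. Then $\Phi_\alpha(n)\le2T$. Applying (2) with $j=T$ to a vector with $n$ ones gives $\Gamma_\varphi(n)=T/\varphi(T)$. The base instance proves both claims.

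Otherwise take $k=\min\{T,\lfloor nT/(8R_0)\rfloor\}\ge n$, with $k=T$ if $R_0=0$. If $k<T$, then $R_0\ge nT/(16k)$, which accounts for the terms containing $nT/k$. If $k=T$, those terms are dominated by the other ones. It thus suffices to prove the lower bounds $k^\theta T^{1-\theta}/2$ in (a) and $3k/(4\varphi(k))$ in (b).

Some arm $j\ne1$ is pulled $m\le R_0/(n-1)\le2R_0/n$ times in expectation in the base instance. In particular, $m\le T/8$ and $km/T\le1/4$.

Draw a set of rounds $G$ in advance, with $\mathbb P(t\in G)=k/T$ for each $t$. Change $\ell_{t,j}$ to $-L$ for $t\in G$, where $L$ is large. Run the algorithm on both instances with the same internal randomness. The two runs agree until $j$ is pulled in a round of $G$. The base run is independent of $G$, so this happens with probability at most $km/T\le1/4$.

(a) Include each round in $G$ independently. The new instance is i.i.d., and it is an $(\alpha,\sigma)$-adversary for $\sigma=1+L(k/T)^{1/\alpha}$. Arm $j$ is pulled at most $m+T/4\le T/2$ times in expectation, and every other arm has gap at least $Lk/T-1$. Hence $\mathcal R(T)\ge(Lk-T)/2$. Divide by $\sigma$ and let $L\to\infty$.

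(b) Let $G$ be a uniformly random set of size $k$. Arm $j$ has total loss at most $T-kL$, while the learner has expected total loss at least $-kL/4$. So some fixed $G$ gives $\mathcal R(T)\ge3kL/4-T$. For this sequence, $\|x\|\le L\varphi(k)+\varphi(T)$. Let $L\to\infty$. ∎

### A.4 Concentration inequalities

**Lemma 14.** *Let $(X_t)$ be a finite adapted sequence, and let $b,\Lambda>0$. Each of the following holds with probability at least $1-e^{-\Lambda}$.*

1. *If $0\le X_t\le b$, then $\sum X_t\le2\sum\mathbb E_tX_t+b\Lambda$.*
2. *If $0\le X_t\le b$, then $\sum\mathbb E_tX_t\le2\sum X_t+2b\Lambda$.*
3. *If $|X_t|\le b$, then $\sum(\mathbb E_tX_t-X_t)\le\sum\mathbb E_t[X_t^2]/b+b\Lambda$.*

*Proof.* These bounds are standard. Take $z=X_t/b$ and use, respectively, $e^z\le1+2z$ on $[0,1]$, $e^{-z}\le1-z/2$ on $[0,1]$, and $e^{-z}\le1-z+z^2$ on $[-1,1]$. Each gives an exponential supermartingale, to which we apply Markov's inequality. ∎

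### A.5 Proof of Theorem 8

If $k\Lambda>T$, the trivial bound $2\sigma T$ suffices. Otherwise put $c=\sigma(T/(k\Lambda))^{1/\alpha}\ge\sigma$. We must bound the regret by $O(\sigma nT/k+k\Lambda c)$. The moment condition gives

$$\mathbb P_t(|\ell_{t,i}|>c)\le k\Lambda/T,\qquad\mathbb E_t(|\ell_{t,i}|-c)_+\le k\Lambda c/T.\tag{4}$$

We use $nT+2n+5\le4nT$ events below, each failing with probability at most $e^{-\Lambda}$, and we work on their intersection. Note that $p_{t,i}\le2q_{t,i}$ and $k\ge4$.

**The threshold.** By (4) and Lemma 14(1), each label sees at most $3\Lambda$ losses of magnitude above $c$. Hence $M_t\le c$ and $D_t\le2c$ for all $t$.

**The clipping error.** Let $\mu_t^c=\mathbb E_t\ell_t^c$. For $i\in[n]$, put $\beta_{t,i}=\mathbb E_t(|\ell_{t,i}|-D_t)_+$, so that $|\mu_{t,i}-\mu^c_{t,i}|\le\beta_{t,i}$. Put also $\beta_{t,0}=\sum_ip_{t,i}\beta_{t,i}$. Fix a label $j$ and let

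$$X_t=\mathbf 1\{J_t=j\}\big(\min(|\ell_{t,i_t}|,c)-D_t\big)_+\in[0,c].$$

For each level $v$, at most $3\Lambda+1$ rounds with label $j$ satisfy $D_t\le v<|\ell_{t,i_t}|$, because the threshold exceeds $v$ after that many. Integrating over $v\in[0,c]$ gives $\sum_tX_t\le(3\Lambda+1)c$. By (4), $\beta_{t,j}\le k\mathbb E_tX_t+k\Lambda c/T$. Lemma 14(2) now gives

$$\sum_t\beta_{t,j}\le11k\Lambda c\qquad(j=0,\dots,n).\tag{5}$$

**The clipped losses.** We have $|\eta_t\hat\ell_{t,i}|\le1/2$. For each arm $i$ and starting round $s$, the product $\prod_{t=s}^{s'}(1+\eta_t\hat\ell_{t,i})e^{-\eta_t\mu^c_{t,i}}$ is a non-negative supermartingale in $s'$. By Ville's inequality, it stays below $e^\Lambda$.

Let $I$ be a maximal interval on which $D_t=D>0$, and let $\eta=1/(2kD)$. Compare the final weight of arm $i$ with the total weight, using $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$:

$$-\eta\sum_{t\in I}\mu^c_{t,i}-\Lambda\le-\sum_{t\in I}\ln(1+\eta\hat\ell_{t,i})\le\ln n-\eta\sum_{t\in I}\langle\mathbf p_t,\hat\ell_t\rangle+2\eta^2\sum_{t\in I}p_{t,i_t}\hat\ell_{t,i_t}^2.$$

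Let $Y_t=\min(|\ell_{t,i_t}|,2c)/(kq_{t,i_t})\in[0,2c]$. Then $\eta_tp_{t,i_t}\hat\ell_{t,i_t}^2\le Y_t$ and $\mathbb E_tY_t\le\sigma n/k$.

The distinct values of $D$ at least double each time, so they sum to at most $4c$. Rounds with $D_t=0$ contribute nothing. Summing over intervals, and using $\ln n\le\Lambda$ and Lemma 14(1), we obtain for every $i$

$$\sum_t\big(\langle\mathbf p_t,\hat\ell_t\rangle-\mu^c_{t,i}\big)\le16k\Lambda c+2\sum_tY_t\le17k\Lambda c+4\sigma nT/k.\tag{6}$$

**The learner's loss.** The variable $\langle\mathbf p_t,\hat\ell_t\rangle\mathbf 1\{D_t\le2c\}$ has magnitude at most $4c$ and conditional second moment at most $4c\sigma$. Apply Lemma 14(3) with $b=kc$, first to this variable and then to $-\mu_{t,i_t}$. Adding the results gives

$$\sum_t\langle\mathbf p_t,\mu^c_t-\hat\ell_t\rangle+\sum_t\big(\mu_{t,i_t}-\langle\mathbf q_t,\mu_t\rangle\big)\le5\sigma T/k+2k\Lambda c.\tag{7}$$

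Finally, $\sum_t\langle\mathbf q_t-\mathbf p_t,\mu_t\rangle\le2\sigma nT/k$. Add this to (6), (7), and (5) for $j=0$ and $j=i$. The regret against every arm $i$ is at most $41k\Lambda c+9\sigma nT/k$. ∎

## Appendix B: Omitted details for Section 4

### B.1 Proof of Lemma 12

Fix $h$. Every iteration of Algorithm 3 except the last doubles a counter, and each counter can double at most $\lambda$ times. There are thus at most $\lambda|S_h|+1$ calls to `MVP`. The number of episodes is at most $(\lambda|S_h|+2)N\le3\lambda|S_h|N$.

Index the episodes of step 2 by $j\in[N]$. Let $r_j=\kappa/\bar w$ be the reward function in episode $j$, and let $X_j\in[0,1]$ be its value at the visited state. Let $w$ now denote the final counters. A visit that raises a counter to $v$ has $v\le2\bar w(s)$, so $X_j\le2\kappa/v$. Therefore

$$\sum_jX_j\le\sum_{s\in S_h}\sum_{v=\kappa+1}^{w(s)}\frac{2\kappa}{v}\le2\kappa\lambda|S_h|.$$

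We have $r_j(s)\ge\kappa/w(s)$ for all $j$. By (3) and Lemma 14(2) with $\Lambda=\kappa$, every policy $\pi$ satisfies

$$N\kappa\sum_{s\in S_h}\frac{P^\pi(s)}{w(s)}\le\sum_j\Big(2\mathbb E_jX_j+\frac{2\kappa}{N}\Big)\le4\sum_jX_j+6\kappa\le14\kappa\lambda|S_h|.$$

The conditional probabilities of visiting $s$ in these episodes sum to $N\nu(s)$. So Lemma 14(1) gives $w(s)\le2\kappa+2N\nu(s)=2N(\nu(s)+\varepsilon)$, and the coverage bound follows.

We used at most $(\lambda|S_h|+1)+1+|S_h|\le4\lambda|S_h|$ events, each failing with probability at most $\delta$. Over all layers, the failure probability is at most $4\lambda S\delta=1/T$. ∎

### B.2 Proof of Lemma 13

We show that the copy at $s$ faces a bandit problem of the kind in Section 3. For each episode $t$ and action $a$, draw a trajectory that starts at $(s,a)$ and then follows $\pi_t$. Let $G_{t,a}$ be its total loss under $\ell_t$. If the learner probes $s$ and takes $a$, we identify this trajectory with the real one. Define

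$$g_{t,a}=\mathbf 1\{\text{episode }t\text{ probes }s\}\,G_{t,a}.$$

Given the past, the indicator, the vector $G_t$, and the action drawn from $\mathbf q^s_t$ are independent. By this independence and Minkowski's inequality,

$$\mathbb E_tg_{t,a}=\rho_sQ_t(s,a),\qquad\mathbb E_t|g_{t,a}|^\alpha\le\tau^\alpha,\quad\text{where }\tau=\rho_s^{1/\alpha}H\sigma.$$

Observing a zero loss leaves the state of `TCB` unchanged. The copy therefore behaves exactly as if it played in every episode against $g_t$, and it does not need to know $\rho_s$.

Apply (1) with $A$ arms, parameter $2A$, comparator $u_a=(\pi^*(a|s)+1/A)/2$, and $c=\tau(T/A)^{1/\alpha}$. We have $U(c)\le T\tau^\alpha c^{1-\alpha}=Ac$. Since $\alpha\le2$, we also have $V(c)\le T\tau^\alpha c^{2-\alpha}=Ac^2$. Finally, $\mathbf q_t^s-\mathbf u=(\pi_t(\cdot|s)-\pi^*(\cdot|s))/2$. Hence

$$\frac{\rho_s}{2}\mathcal R_s\le(40+13+6)Ac=59\,\rho_s^{1/\alpha}H\sigma A^\theta T^{1-\theta}.$$

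Dividing by $\rho_s/2$ proves the lemma. ∎
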